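# Arborescences with Waiting Times: Approximation and Linear Model Size in Terms of Precedence Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Precedence-Constrained Minimum-Cost Arborescence problem with Waiting Times asks for a cheapest arborescence whose arrival times respect a partial order. Its known linear relaxations are weak on large instances with dense precedences. We determine how large a strong relaxation has to be. Consider instances with positive arc costs, $n$ vertices and a precedence order of width $w$, and linear models that keep a gap of at most $\rho$ when arbitrary nonnegative arc prices are added to the objective. We prove, with no complexity assumption, that the worst-case minimum size of such a model is $n^{\Theta(w\log n/\log\rho)}$ for $2\le w,\rho\le n^{\delta}$, where $\delta>0$ is a constant. The model attaining this bound also gives a quasi-polynomial-time approximation scheme for every fixed width. Yet, unless FPT = W[1], no polynomial-time algorithm has an effectively subpolynomial ratio, even for width two and points on a line. For total orders we give a polynomial-time $2^{O(\sqrt{\log n\log\log n})}$-approximation, and show that a small constant gap still requires models of size $n^{\Omega(\log n)}$.

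## 1 Introduction

The *Minimum-Cost Arborescence problem* asks for a cheapest directed spanning tree with a given root in a directed graph on $n$ vertices. It is solved in polynomial time by the algorithms of Chu and Liu [8] and Edmonds [16].

Several related problems are harder. In the *Sequential Ordering Problem* (SOP), the tree must be a path that visits the vertices consistently with a partial order. If the order has *width* $w$, meaning that its largest set of pairwise incomparable vertices has size $w$, dynamic programming solves the SOP in time $n^{O(w)}$ (see [9]). In the *Zero-Skew Tree problem*, all terminals of a metric space must be reached at the same time, and Steiner points are allowed. This problem has a constant-factor approximation [6]. In the *Directed Steiner Tree problem*, only a set of terminals has to be reached. Charikar et al. [5] gave a trade-off between running time and approximation ratio for it. Hajiaghayi and Yun [18] recently gave conditional lower bounds with matching exponents, excluded effectively subpolynomial ratios in polynomial time unless FPT = W[1], and proved lower bounds on the size of linear formulations.

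The *Precedence-Constrained Minimum-Cost Arborescence problem* (PCMCA) is due to Dell'Amico et al. [11], who later solved it by branch-and-bound [12]. A set $R$ of ordered pairs is given, and for $(s,t)\in R$ the vertex $t$ may not be an ancestor of $s$.

Chou et al. [7] introduced the *PCMCA with Waiting Times* (PCMCA-WT). Here costs are travel times, and $t$ may not be entered before $s$, even on a different branch. Waiting is allowed and is charged in the objective. They proved NP-hardness, using orders of nearly full width, and proposed three mixed integer models. The linear relaxations had average gaps of 20–24%, rising above 75% on the largest dense TSPLIB instances. The authors concluded that large instances with dense precedences need better formulations. Constraint programming and more compact models followed [13, 14]. To our knowledge, no approximation scheme and no bound on the size of a strong formulation has been published.

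We study this question in terms of the width, for positive arc costs. Our contributions are the following:

1. A flow model with gap $\rho$ and size $n^{O(w\log n/\log\rho)}$ for $2\le\rho\le n$, and a $(1+\varepsilon)$-approximation in time $n^{O(w\log n)}$ for every fixed $\varepsilon>0$ (Theorem 2).
2. An unconditional lower bound that matches this size up to a constant factor in the exponent, for $2\le w,\rho\le n^\delta$. It applies to every linear model that keeps its gap under nonnegative arc prices (Theorem 3).
3. Lower bounds on running time for width two and points on a line, assuming FPT ≠ W[1] or the Satisfiability Hypothesis stated in Section 2.1 (Theorem 1).
4. For total orders, a tight model size $n^{\Theta(\log n)}$ for small constant gaps, and a polynomial-time algorithm with ratio $n^{o(1)}$ (Theorems 4 and 5).

The reason for the exponent $w\log n/\log\rho$ is as follows. Up to a factor $\rho$, there are about $\log n/\log\rho$ time scales. For each scale it suffices to remember which vertices had been entered that long ago, which takes $w\log n$ bits. The lower bounds construct instances in which a constant fraction of this memory is needed.

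Theorem 1 has the same form as the bounds of [18], but its proof is independent of them. An earlier example of a quasi-polynomial scheme with a nearly matching conditional lower bound is the additive approximation of free games [1].

Section 2 treats orders of arbitrary width, and Section 3 treats total orders. Section 4 contains conclusions and open questions. Logarithms are binary.

## 2 The PCMCA-WT with a Precedence Order of Given Width

An instance consists of a directed graph $G=(V,A)$ with $n\ge2$ vertices, a root $r$, positive integer costs $c_{ij}$, and an acyclic set $R$ of precedences, none of which ends at $r$. We write $s\prec t$ if $R$ contains a path from $s$ to $t$, or if $s=r\ne t$. An *ideal* is a nonempty vertex set that contains the predecessors of its members. By Dilworth's theorem, the number $N$ of ideals satisfies $n\le N\le n^w$.

A *solution* is a spanning arborescence $T$ rooted at $r$ together with entry times $d$ such that
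$$d_r=0,\qquad d_j-d_i\ge c_{ij}\quad\forall(i,j)\in T,\qquad d_s\le d_t\quad\forall(s,t)\in R.$$
A vertex $j$ with parent $i$ *pays* $d_j-d_i$, which is the arc cost plus the waiting time. The cost of a solution is the total payment, and $z^*$ denotes the optimum.

Since costs are positive, the ancestor condition of the PCMCA holds automatically. If zero costs were allowed, that condition would make feasibility itself NP-complete [7]. Some optimal solution has integer times: replacing $d$ by $\lfloor d+\theta\rfloor$, with $\theta$ uniform in $[0,1)$, preserves feasibility and the expected cost.

As an example, take $r\prec1\prec2\prec3\prec4$ with $c_{r1}=c_{12}=2$, $c_{r2}=3$ and $c_{13}=c_{14}=1$. The optimal PCMCA solution uses the arc $(1,2)$. It makes vertices 3 and 4 wait, for a total cost of 8. Using the more expensive arc $(r,2)$ removes the waiting and costs 7.

A *linear model* of an instance is a polyhedron $\Omega$ in variables $x\in\mathbb R^A$, $z\in\mathbb R$ and any auxiliary variables. For each solution $(T,d)$, it must contain a point where $x$ is the incidence vector of $T$ and $z\le\operatorname{cost}(T,d)$. Its *size* is its number of inequalities. The relaxations in [7] are examples when their big-$M$ constant is large enough. The model has *gap* $\rho$ if, for all prices $\pi\in\mathbb R_{\ge0}^A$,
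$$\min_\Omega\,(z+\pi x)\ \ge\ \frac1\rho\,\min_{(T,d)}\big(\operatorname{cost}(T,d)+\pi(T)\big).$$
As usual for extended formulations [4, 21], one polyhedron has to serve a family of objectives. Otherwise the single inequality $z\ge z^*$ would be a perfect model.

### 2.1 Computational Complexity

Consider $K$ variables with domain $\{1,\dots,q\}$ and a list of $m\ge1$ *scopes*, each a set of at most three variables. A *tuple* is an assignment to one scope. A *universal instance* with threshold $B$, separation $\gamma$ and defect $\eta$ has a distinguished arc, called a *permit*, for each tuple of each scope. It must satisfy two conditions:

- **(a)** For every assignment there is a solution of cost at most $B$ whose permits are exactly those of the tuples of the assignment.
- **(b)** For every solution of cost below $\gamma B$, there are an assignment and a set of at most $\eta K$ variables such that the solution uses the permit of the assignment on every scope disjoint from that set.

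Given constraints on the scopes, delete the permits of the forbidden tuples. If $\eta=0$, then $z^*\le B$ when the constraints are satisfiable and $z^*\ge\gamma B$ otherwise. Our instances stay feasible after this deletion, because every non-root vertex keeps an arc from a predecessor.

Giving *weight* $\mu$ to a vertex without outgoing arcs means replacing it by a chain of $\mu$ consecutive copies with the same incoming arcs.

**Proposition 1.** *Let $K=ph$ for positive integers $p$ and $h$, let $\gamma\ge1$, and put $\lambda=28\lceil\gamma\rceil$. There is a universal instance of width $2p$ with separation $\gamma$ and defect $0$. Its size, its costs, its integer threshold and its construction time are at most $(qmK\lambda^h)^{O(1)}$.*

*Proof.* Encode the $q$ values by words of length $h$ over $\sigma=\lceil4q^{2/h}\rceil$ symbols, so that any two agree in fewer than $h/2$ positions. The usual greedy choice works, since each word excludes at most $2^h\sigma^{h/2}\le\sigma^h/q$ words. Note that $\sigma^h\le5^hq^2$.

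Split the variables into $p$ groups of size $h$. For each group and each *level* $k\in\{1,\dots,h\}$ there is a *storage register*, whose values assign a symbol to every variable of the group. For each scope there is a *check register*, whose values are its tuples. A tuple *conflicts* with a storage value of level $k$ if, for some common variable, the stored symbol is not the $k$-th symbol of the word encoding the tuple's entry.

Number the values of a register $X$ as $1,\dots,\ell$. The register is represented by two chains
$$X_1\prec\dots\prec X_\ell,\qquad \bar X_\ell\prec\dots\prec\bar X_1,$$
whose vertices have unit-cost arcs from $r$. The other vertices and their incoming arcs are as follows, with scales $g_k$ fixed below.

- Register $X$ has *guards* $0,\dots,\ell$. Guard $b$ has unit arcs from $X_b$ (if $b\ge1$) and from $\bar X_{b+1}$ (if $b<\ell$).
- Level $k$ has a vertex $e_k$ with a unit arc from $r$, and a *timer* with a unit arc from $e_k$.
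- A check register $Y$ has a *test* for each value $a$. It has arcs of cost $g_0$ from $Y_a$ and $\bar Y_a$, and a unit arc from $r$, which is the permit of $a$.
- $Y$ has a further test for each conflict between a value $a$ and a value $b$ of a storage register $X$ of level $k$. It has arcs of cost $g_0$ from $Y_a,\bar Y_a$ and arcs of cost $g_k$ from $X_b,\bar X_b$.

The order is a sequence of *stages*. For $k=h,\dots,1$, a stage of scale $g_k$ consists of the $2p$ mutually incomparable chains of level $k$, then $e_k$, then the guards of these registers. Next, each check register has a stage of scale $g_0$, consisting of its two incomparable chains, then its tests, then its guards. The timers come last. All other pairs are comparable, so the width is $2p$.

Let $\nu$ be the number of vertices so far, and put
$$g_0=\lambda\nu,\qquad g_k=mg_0\lambda^k\ \ (k\ge1),\qquad Z=\lambda\nu g_h,\qquad B=7hZ/\lambda.$$
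Give each guard weight $hZ/g_0$, and give the timer of level $k$ weight $Z/g_k$.

*Condition (a).* An assignment gives each register a value, with no conflicts. If $X$ has value $v$, call $X_b$ *early* for $b<v$ and $\bar X_b$ early for $b>v$. The early vertices form initial segments of the chains.

Consider a stage of scale $g$, and suppose the previous stage ends at time $\tau$, initially 0. Enter the early vertices at $\tau+1$, the other chain vertices and $e_k$ at $\tau+g$, and the tests and guards at $\tau+g+1$. Enter the timers when the last stage ends.

Every guard has an in-neighbour that is not early, and pays 1. If $b\ne v$, then $X_b$ or $\bar X_b$ is early. Hence every test can take an early parent, except the tests of the $m$ assigned tuples, which use their permits. The time from $e_k$ to the end is
$$1+m(g_0+1)+\sum_{1\le i<k}(g_i+1)\le 4g_k/\lambda,$$
and all times are at most $2g_h$. The timers therefore pay at most $4hZ/\lambda$, the guards at most $hZ/\lambda$, and the other vertices at most $2Z/\lambda$. The total is at most $B$.

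*Condition (b).* Take a solution of cost below $\gamma B\le hZ/4$. Each guard has a copy paying less than $g_0$. *Mark* the parent of one such copy. In each register $X$, the vertex $X_\ell$ is marked. Let $v$ be the least index with $X_v$ marked. Guard $v-1$ then marks $\bar X_v$. We take $v$ as the value of $X$.

Every test of a check register precedes the guards of that register, so it is entered less than $g_0$ after the register's marked vertices. In particular, the test of the register's value uses its permit.

Call level $k$ *good* if some copy of its timer pays less than $g_k/2$. Any other timer pays at least $Z/2$ in total, so more than $h/2$ levels are good. At a good level, $e_k$ is entered less than $g_0$ after each marked vertex, and all tests are entered less than $g_k/2$ after $e_k$. No test can therefore have a marked vertex of this level as its parent.

It follows that the value of a check register cannot conflict with a value stored at a good level, since the corresponding test would have no parent. Thus, if two selected tuples share a variable, the words of their entries agree in more than $h/2$ positions, and the entries are equal. The selected tuples come from one assignment. ∎

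The next reduction shows that geometry does not help. In a *line instance*, the vertices are distinct integer points of a line, every arc $(i,j)$ with $j\not\prec i$ is present, and costs are distances.

**Proposition 2.** *Let a feasible instance have $n$ vertices and optimum $z^*$, and let $U\ge\max\{n,256\}$ be a power of two. In time polynomial in $U$ and the input length, one can construct an integer $\Lambda>0$ and a line instance of the same width, with $U^{O(1)}$ vertices, whose optimum $z'$ satisfies*
$$z'\ge\Lambda\min\{z^*,U\},\qquad\text{and}\qquad z'\le\Lambda(z^*+1)\ \text{ if } z^*\le U.$$

*Proof.* Cap all costs at $U$, which does not change $\min\{z^*,U\}$. Number the vertices $1,\dots,n$. Put
$$M=U^3,\quad\mu=U^7,\quad S=U^9,\quad D=U^{12},\quad F=U^{15},\quad\Gamma=U^{20},$$
and let $E=10D$, $P=2SU$ and $\Lambda=MF\mu S$.

A *replica* of the instance has a *site* for every $j\ne r$. This site contains $\mu$ *receivers* at offsets $0,-1,\dots,1-\mu$ from its centre. For each arc $(i,j)$ it also contains a *sender* at offset $Sc_{ij}+i$. The distance from this sender to a receiver lies between $Sc_{ij}$ and $(S+2\mu)c_{ij}$. The *bundle* of $v$ consists of the receivers of $v$ and the senders of the arcs leaving $v$.

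A *round* consists of $F+nD$ replicas. For each $v$, its bundles in the round are placed one after another in a chain. The chain of $s$ precedes the chain of $t$ exactly when $s\prec t$. There are $M$ rounds.

Place the root at 0. For each even $a$ with $0<a<2\Gamma$, place a *starter* at $aE$. For each odd $a$ in this range, place a *clock* consisting of *ticks* $0,\dots,M$ at the points $aE,\dots,aE+M$. There are at most $2FMn\le\Gamma$ replica sites. Centre them at points $(a+\frac12)E$ for distinct odd $a$. Regard the root, each starter and each clock as sites too. Different sites are then at distance at least $D$.

The order begins with the root and the starters, sorted by decreasing largest power of two dividing $a$. It continues with all ticks 0, round 1, all ticks 1, and so on up to round $M$ and all ticks $M$. Only vertices of the same round can be incomparable, so the width is unchanged.

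*Lower bound.* Take an optimal solution with integer times and consider round $t$. Suppose first that its times span at least $D$. Every tick $t$ has its parent in another site or among the earlier ticks of its clock, so it pays at least $D$. These ticks pay at least $\Gamma D=F\mu SU$ together.

Suppose now that the span is below $D$. Each of the $n$ chains has fewer than $D$ bundles on which time is not constant. Hence there are $F$ replicas in which the bundle of each $v$ has a single time $d_v$. In such a replica, the parent of a receiver is a sender of its site or lies in another site.

If, for some $j$, no receiver uses a sender of its site, the replica pays at least $\mu D\ge\mu SU$. Otherwise choose, for every $j\ne r$, an arc $(i,j)$ whose sender is so used and for which $d_j-d_i$ is smallest. Every receiver of $j$ pays at least $d_j-d_i$, because this difference is below $D$. The chosen arcs, with times $(d_v-d_r)/S$, form a solution of the original instance. The replica thus pays at least $\mu Sz^*$. Summing over replicas and rounds gives the lower bound.

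*Upper bound.* Let $(T,d)$ have cost $z^*\le U$, so that all $d_v\le U$. Join the root to the point $\Gamma E$. Join the points $aE$ by the complete binary search tree on $\{1,\dots,2\Gamma-1\}$, without waiting. This zero-skew tree costs $(1+\log\Gamma)\Gamma E$ and enters all ticks 0 at one time $\tau$.

For $t\ge1$, enter each tick $t$ at time $\tau+E+tP$ from the previous tick of its clock. In round $t$, enter the bundles of $v$ at time $\tau+E+(t-1)P+(S+2\mu)d_v$. These times respect the order.

Each receiver uses the sender prescribed by $T$. Each sender uses the last tick of the neighbouring clock that was entered at least $E$ earlier. That tick is within distance $E$, and the sender pays at most $2E+P\le3E$. The total payments are bounded as follows:

- Receivers: $\Lambda(1+U^{-2})(1+2U^{-2})z^*\le\Lambda(z^*+4/U)$.
- Senders: $2FMn^2\cdot3E\le\Lambda/U$.
- Starters and ticks: $(2+\log\Gamma)\Gamma E+\Gamma MP\le12\Lambda/U$, since $2+\log\Gamma\le U$.

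Their sum is at most $\Lambda(z^*+1)$. ∎

At most a fraction $1/M$ of the vertex pairs in this construction are incomparable. The resulting precedence graphs therefore have density close to 1 in the sense of [7].

The *Satisfiability Hypothesis* (SH), as stated in [18], says that for every $\delta>0$, 3-SAT with $s$ clauses has no deterministic algorithm running in time $2^{O(s^{1-\delta})}$. It is weaker than the Exponential Time Hypothesis and, as noted in [18], is compatible with recent subexponential algorithms for 3-SAT. We call a ratio *effectively subpolynomial* if it is at most $n^{1/\varphi(n)}$ for some positive, computable, nondecreasing and unbounded function $\varphi$.

**Theorem 1.** *The following hold for deterministic algorithms on line instances of width two.*

1. *Unless FPT = W[1], no polynomial-time algorithm has an effectively subpolynomial ratio.*
2. *Under SH, for every rational $0\le a<1$ and every $\delta>0$, no algorithm has ratio $2^{O((\log n)^a)}$ and running time $2^{O((\log n)^{2-a-\delta})}$.*

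*Proof.* Apply Proposition 1 with $p=1$, delete the forbidden permits, and apply Proposition 2 with the least admissible $U\ge\gamma B$. The optimum is at most $2\Lambda B$ if the constraints are satisfiable, and at least $\gamma\Lambda B$ otherwise. Any ratio below $\gamma/2$ decides satisfiability.

For the first part we reduce from $k$-Clique on a graph with $q$ vertices. We may assume $q\ge2^k$, since exhaustive search handles the other case. Use $h=k$ variables, an adjacency constraint on every pair, and $\gamma=2\lceil q^{1/k}\rceil$. Then $\lambda^h\le112^kq\le q^8$. The construction takes polynomial time and has $q\le n\le q^c$ vertices, for an absolute constant $c$. If $\varphi(n)>ck$, the ratio is below $q^{1/k}$ and the algorithm decides the instance. Otherwise $q$ is bounded by a computable function of $k$.

For the second part we reduce from 3-SAT. Put $b=\lceil s^{1/(2-a)}\rceil$, and group the Boolean variables into $h=O(b^{1-a})$ variables with domain size $2^b$. Each clause is a constraint on at most three of them. Take $\log\gamma=\lceil b^a\log b\rceil$. Then $\log n=O(b\log b)$, so the ratio is below $\gamma/2$ for large $s$. We may assume $2-a-\delta\ge1$. The total time is then $2^{O((b\log b)^{2-a-\delta})}$, contradicting SH. ∎

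### 2.2 A Checkpoint Model

The model extends the dynamic program over ideals for the SOP by keeping a few ideals from the past. They are spaced geometrically, as in the exponential histograms of Datar et al. [10]. Geometrically rounded profiles also underlie the quasi-polynomial scheme for unsplittable flow in [3].

Fix integers $\beta\ge2$ and $\kappa\ge1$. Put $\alpha=1+\beta/\kappa$ and $H=\kappa n^3$, and let $L$ be least with $\beta^L>H$. At step $\tau\in\{0,\dots,H\}$, the *checkpoints of level $k$* are the $\kappa+1$ largest multiples of $\beta^k$ in $[0,\tau]$, or all of them if there are fewer. Let $C_\tau$ be their union over $0\le k\le L$. For $\tau\ge1$,
$$\{0,\tau-1,\tau\}\subseteq C_\tau\subseteq C_{\tau-1}\cup\{\tau\}.$$
The *buckets* are $\{0\}$ and the integer intervals $(\sigma,\sigma']$ between consecutive checkpoints. The *age* of step $s$ is $\tau-s$.

**Proposition 3.** *In every bucket, the largest age is at most $\alpha$ times the smallest.*

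*Proof.* Only buckets with $\sigma'-\sigma\ge2$ need attention. Let $o_k$ be the smallest checkpoint of level $k$, so that $o_L=0$. Take the least $k$ with $o_k\le\sigma$. All multiples of $\beta^k$ in $[o_k,\tau]$ are checkpoints. Hence $\sigma'-\sigma\le\beta^k$, and $k\ge1$. Since $o_{k-1}>\sigma\ge0$, level $k-1$ has $\kappa+1$ checkpoints, and $\sigma'\le o_{k-1}\le\tau-\kappa\beta^{k-1}$. The ages in the bucket are thus at least $\kappa\beta^{k-1}$ and differ by less than $\beta^k$. ∎

We build an acyclic network, whose arcs we call *links*, for each time unit $u\in\{c_{ij}/(\kappa n^2):(i,j)\in A\}$. A *state* at step $\tau$ is a nested family of ideals $(I_\sigma)_{\sigma\in C_\tau}$ with $I_0=\{r\}$. Here $I_\sigma$ is the set of vertices entered by step $\sigma$. A transition to step $\tau$ chooses an ideal $I_\tau\supseteq I_{\tau-1}$ and forgets the ideals not indexed by $C_\tau$.

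The new state identifies the bucket in which each $i\in I_{\tau-1}$ was entered. Let $a_i$ be the largest age in that bucket. The transition is represented by a series of sets of parallel links, one set for each $j\in I_\tau\setminus I_{\tau-1}$. The set of $j$ has a link with label $(i,j)$ and length $\alpha ua_i$ for each arc $(i,j)$ with $i\in I_{\tau-1}$ and $ua_i\ge c_{ij}$. A transition that adds no vertex is a link of length zero.

Links of length zero join a common source to all initial states, and all states at step $H$ with $I_H=V$ to a common sink. Let $\ell_e$ be the length of link $e$, and let $f_e$ be a flow variable.

$$
\begin{aligned}
\text{minimize}\quad& z=\alpha^{-3}\sum_e\ell_ef_e &&&(1)\\
\text{subject to}\quad&\sum_{e\text{ leaving }v}f_e-\sum_{e\text{ entering }v}f_e=\begin{cases}1&v\text{ is the source}\\-1&v\text{ is the sink}\\0&\text{otherwise}\end{cases}&&\forall\text{ nodes }v&(2)\\
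&x_{ij}=\sum_{e\text{ labelled }(i,j)}f_e&&\forall(i,j)\in A&(3)\\
&f_e\ge0&&\forall\text{ links }e&(4)
\end{aligned}
$$

Constraints (2) and (4) describe convex combinations of source–sink paths. Constraints (3) record the arcs that these paths select.

**Proposition 4.** *The labels of every source–sink path form an arborescence that has a solution of cost at most the length of the path. Conversely, for every solution $(T,d)$ there is a path with labels $T$ and length at most $\alpha^3\operatorname{cost}(T,d)$.*

*Proof.* Suppose a path enters vertex $j$ at step $\tau_j$, and put $d_j=\alpha u\tau_j$. The precedences hold because the sets $I_\tau$ are ideals. Every non-root vertex has one parent, which is entered earlier. For a label $(i,j)$, Proposition 3 gives $a_i/\alpha\le\tau_j-\tau_i\le a_i$. Hence
$$c_{ij}\le ua_i\le d_j-d_i\le\alpha ua_i,$$
which proves the first statement.

Conversely, let $\Delta$ be the largest arc cost in $T$, and take $u=\Delta/(\kappa n^2)$. Replace each difference $g$ between consecutive distinct entry times by $\lceil\min\{g,\Delta\}/u\rceil$ steps. This gives steps $\tau_j\le H$ in the same order as the times. For $(i,j)\in T$,
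$$c_{ij}\le u(\tau_j-\tau_i)\le d_j-d_i+nu.$$
The ideals $\{j:\tau_j\le\tau\}$ and the arcs of $T$ therefore define a path. By Proposition 3, its length is at most $\alpha^2(\operatorname{cost}(T,d)+\Delta/\kappa)\le\alpha^3\operatorname{cost}(T,d)$. ∎

**Theorem 2.** *Every instance with positive costs and $N\le n^w$ ideals has*

1. *for $0<\varepsilon\le1$, a linear model with gap $1+\varepsilon$ and size $N^{O(\varepsilon^{-1}\log(n/\varepsilon))}$;*
2. *for $2\le\rho\le n$, a linear model with gap $\rho$ and size $N^{O(\log n/\log\rho)}$.*

*In time polynomial in this size bound and the input length, one can build the model and either find a solution within the same factor of optimal or detect infeasibility.*

*Proof.* The second statement of Proposition 4 shows that (1)–(4) is a linear model. For any prices $\pi$, the minimum of $z+\pi x$ is attained by a path. The first statement then shows that the gap is $\alpha^3$, and that a shortest path gives an $\alpha^3$-approximation.

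The network has at most $n^{O(1)}HN^{(\kappa+1)(L+1)+1}$ links. For the first part, take $\beta=2$ and $\kappa=\lceil14/\varepsilon\rceil$. The case $\varepsilon=1$ also covers $2\le\rho<27$. For $\rho\ge27$, take $\kappa=1$ and $\beta=\lfloor\rho^{1/3}\rfloor-1$. ∎

These constraints can be added to any exact mixed integer model, together with the valid inequality that its objective is at least $z$. The result is an exact model whose relaxation has the stated gap. For fixed width and ratio $2^{(\log n)^a}$, the running time is $2^{O((\log n)^{2-a})}$. By Theorem 1, the exponent $2-a$ is optimal under SH.

### 2.3 The Size of Linear Models

We use two known results. For a nonnegative function $f$ on a Boolean cube, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $k$ such that $f$ is a sum of nonnegative functions of at most $k$ variables each.

**Lifting theorem** (Kothari, Meka and Raghavendra [19, Theorem 1.7]). There are constants $c_1,c_2>0$ and functions $\chi_b:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. If $f:\{0,1\}^{K'}\to\mathbb R_{\ge0}$ has mean 1 and $b\ge c_2\log K'$, then the matrix with entries $f(\chi_b(\zeta_1,y_1),\dots,\chi_b(\zeta_{K'},y_{K'}))$, indexed by $\zeta$ and $y$, has nonnegative rank at least
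$$2^{c_1b(\deg_+(f+1/K')-8\deg f)}.$$

**Random parity systems** (Grigoriev [17], Schoenebeck [20]). Choose $m=30K$ independent uniformly random equations modulo 2, each on three of $K$ variables. For a constant $c_3>0$, with probability tending to 1, there is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $c_3K$ with the following properties. It maps 1 to 1. It is nonnegative on nonnegative functions of at most $c_3K$ variables. It vanishes on the violation indicator of every equation.

With probability tending to 1, such a system also stays unsatisfiable when any set of at most $K/2$ variables is deleted together with its equations. Indeed, fix the set and an assignment. For large $K$, each equation avoids the set and is violated with probability at least $1/18$. The union bound gives failure probability at most $4^K(17/18)^{30K}\to0$. For every large $K$, fix a system with all these properties.

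**Proposition 5.** *Let $K$ be large, $\rho>1$, $\theta=(\rho-1)/\rho^2$ and $b\ge c_2\log\lceil m/\theta\rceil$. Take a universal instance for the scopes of the parity system, with $q=2^b$, separation $\rho^2$ and defect at most $1/2$. Every linear model of this instance with gap $\rho$ has size $2^{\Omega(bK)}$.*

*Proof.* Let $v(\xi)\ge1$ be the number of equations violated by $\xi\in\{0,1\}^K$. Identify the domain with $\{0,1\}^b$, and write $\chi(\zeta,y)$ for the vector of bits $\chi_b(\zeta_i,y_i)$.

For each $y\in(\{0,1\}^b)^K$, define prices $\pi_y$. The permit of a tuple has price $\rho^2B$ if the bits obtained from the tuple and $y$ violate the equation of its scope. All other prices are zero. By (b), every solution costs at least $\rho^2B$ or uses a priced permit. Hence
$$z+\pi_yx\ge\rho B\tag{5}$$
is valid for the model.

For each assignment $\zeta$, take the point of the model that represents the solution in (a). Its objective value is some $z_\zeta\le B$, and its slack in (5) is
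$$z_\zeta+\rho^2B\,v(\chi(\zeta,y))-\rho B.$$
Suppose the model has size $s$. By Farkas' lemma, the slack in (5) is a nonnegative combination of the $s$ slacks of the model and the constant 1. The matrix of these slacks thus has nonnegative rank at most $s+1$, as in [21]. Add $B-z_\zeta\ge0$ to row $\zeta$ and divide by $\rho^2B$. This shows that the matrix $v(\chi(\zeta,y))-\theta$ has nonnegative rank at most $s+2$.

The function $f=(v-\theta)/(m/2-\theta)$ is nonnegative, has mean 1 and has degree at most 3. Put $K'=\lceil m/\theta\rceil\ge K$. Then
$$\tilde{\mathbb E}[f+1/K']\le-2\theta/m+\theta/m<0,$$
so $\deg_+(f+1/K')>c_3K$. Regard $f$ as a function of $K'$ variables. This changes neither degree, and only repeats rows and columns of the matrix. The lifting theorem gives $s+2\ge2^{c_1b(c_3K-24)}$. ∎

**Theorem 3.** *There is $\delta>0$ such that the following holds for all sufficiently large $n$ and all $2\le w,\rho\le n^\delta$. Some instance with at most $n$ vertices, width at most $w$ and costs in $\{1,\dots,n\}$ requires size $n^{\Omega(w\log n/\log\rho)}$ in every linear model with gap $\rho$.*

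*Proof.* Apply Proposition 1 to the scopes of the parity system, with
$$\gamma=\rho^2,\qquad p=\lfloor w/2\rfloor,\qquad h=\left\lfloor\frac{\delta'\log n}{\log\lambda}\right\rfloor,\qquad b=\lfloor\delta'\log n\rfloor,\qquad q=2^b.$$
For a small constant $\delta'$ and $\delta\le\delta'$, the size and the costs are at most $n$. Now choose $\delta$ small compared with $\delta'$. Then $K=ph$ exceeds any prescribed constant, and $K=\Theta(w\log n/\log\rho)$. Moreover $m/\theta\le60K\rho\le60n^{2\delta}\log n$, so $b\ge c_2\log\lceil m/\theta\rceil$. Proposition 5 gives the result. ∎

Theorems 2 and 3 determine the worst-case size as $n^{\Theta(w\log n/\log\rho)}$ in this range. In particular, no family of polynomial-size linear models has gap $n^{o(1)}$, even for width two.

## 3 The PCMCA-WT with a Total Order

When $\prec$ is a total order, the SOP has only one candidate solution. The PCMCA is solved by giving each vertex its cheapest arc from a predecessor. With waiting times, accurate approximation remains difficult. However, subpolynomial ratios become possible in polynomial time.

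### 3.1 Computational Complexity

The two chains of a register must now be placed one after the other. We connect them by a gadget in which inconsistent values cause an additional cost.

**Proposition 6.** *Fix $0<\eta\le1$ and put $\lambda=\lceil66/\eta\rceil$. There is a totally ordered universal instance with separation $1+\eta/2$, defect $\eta$ and integer threshold $B\ge\lambda$. Its size, its costs, its threshold and its construction time are at most $(qm\lambda^K)^{O(1)}$.*

*Proof.* Each variable $X$ has two *tracks* $X_1\prec\dots\prec X_q$ and $\bar X_q\prec\dots\prec\bar X_1$. Number the tracks $2K,\dots,1$ and place them in this order after the root. Track $i$ has scale $g_i$. The tracks are followed by a vertex $e$, one *selector* per variable, the tests, and a timer. The selector of $X$ is the sequence
$$a_1,\dots,a_q,\quad s_0,\quad u_1,\bar u_1,s_1,\ \dots,\ u_q,\bar u_q,s_q,\quad t_0,\dots,t_q,$$
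followed by a *meter*. The arcs are as follows.

- The track vertices, $e$, and all $a_b$ and $s_b$ have unit arcs from $r$.
- The *probe* $u_b$ has an arc of cost $\omega$ from $a_b$, and unit arcs from $s_0$ and $X_b$. The probe $\bar u_b$ has the same arcs with $\bar X_b$ in place of $X_b$.
- The *trigger* $t_b$ has unit arcs from $a_b$ (if $b\ge1$) and from $s_{b+1}$ (if $b<q$).
- The meter has a unit arc from $s_0$, and the timer has one from $e$.
- Each tuple has a test with a unit arc from $r$, which is its permit. If the tuple assigns $b$ to $X$, the test also has arcs from $X_b$ and $\bar X_b$. Each costs the scale of the track it leaves.

Let $\nu$ be the number of vertices so far, and put
$$\omega=\lambda\nu,\qquad g_i=\omega^2\lambda^i\ \ (i\ge0),\qquad Z=\omega g_{2K},\qquad B=(1+22/\lambda)KZ.$$
Meters have weight $Z$, triggers have weight $2KZ/\omega$, and the timer has weight $4KZ/g_1$. A probe attached to track $i$ has weight $2Z/g_i$.

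*Condition (a).* Define early track vertices as in Proposition 1. If the part before track $i$ ends at time $\tau$, enter its early vertices at $\tau+1$ and the others at $\tau+1+g_i$. Enter $e$ when track 1 ends.

Suppose $X$ has value $v$ and the part before its selector ends at $\tau$. Enter $a_1,\dots,a_{v-1}$ at $\tau$, everything from $a_v$ to $s_v$ at $\tau+\omega$, and the rest of the selector at $\tau+\omega+1$. Enter the tests and the timer when the last selector ends. The time after $e$ is $K(\omega+1)\le g_0/\lambda$.

Triggers and meters pay 1 per copy. Probes with $b<v$ use $a_b$, and probes with $b>v$ use $s_0$. They pay at most $\omega$ per copy. The two probes with $b=v$ use their track vertices, paying at most $4g_i/\lambda$ per copy for track $i$. The tests of the assigned tuples use their permits, and all other tests use early vertices.

The meters pay $KZ$ in total. The probes with $b=v$ pay at most $16KZ/\lambda$, and the other probes at most $Z/\lambda$. The triggers pay at most $2KZ/\lambda$, and the timer at most $KZ/\lambda$. All times are at most $2g_{2K}$, so the remaining vertices pay at most $2Z/\lambda$. The total is at most $B$.

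*Condition (b).* Take a solution of cost below $(1+\eta/2)B\le(1+\eta)KZ$. Some copy of the timer pays less than $g_1/2$. Each trigger has a copy paying less than $\omega$, and we mark the parent of one such copy. In the selector of $X$, the vertex $a_q$ is marked. Let $v$ be least with $a_v$ marked, so that $t_{v-1}$ marks $s_v$. Assign $v$ to $X$.

Call $X$ *good* if some copy of its meter pays less than 2, and each of $u_v,\bar u_v$ has a copy paying less than half the scale of its track. Every meter pays at least $Z$, and a variable that is not good causes a further payment of at least $Z$. Hence fewer than $\eta K$ variables are not good.

Let $X$ be good. A trigger is entered at least 1 after $s_v$ and no later than the meter, so $d_{s_v}-d_{s_0}<1$. The copies of $u_v$ and $\bar u_v$ are therefore entered less than 1 after $s_0$. They are also entered less than $\omega$ after the marked vertex $a_v$. Their parents must be $X_v$ and $\bar X_v$, respectively.

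If one of these parents lies on track $i$, then $e$ is entered less than $g_i/2$ after it. All tests are entered less than $g_i/2+g_1/2\le g_i$ after it. Thus no test can use $X_v$ or $\bar X_v$. On a scope of good variables, the test of the assigned tuple uses its permit. ∎

**Theorem 4.** *There is $\varepsilon_0>0$ for which the following hold.*

1. *For every large $n$, some totally ordered instance with at most $n$ vertices requires size $n^{\Omega(\log n)}$ in every linear model with gap $1+\varepsilon_0$.*
2. *Under SH, for every $\delta>0$, no deterministic algorithm has ratio $1+\varepsilon_0$ and running time $2^{O((\log n)^{2-\delta})}$ on totally ordered line instances.*

*Proof.* For the first part, use Proposition 6 with $\eta=1/2$ and Proposition 5 with $\rho^2=5/4$. Take $K$ and $b$ to be small constant multiples of $\log n$.

For the second part we use Dinur's nearly linear PCP theorem, with degree reduction [15]. In polynomial time it turns a formula with $s$ clauses into binary constraints over a fixed alphabet, on a regular graph of constant degree with $s'=s(\log s)^{O(1)}$ vertices. If the formula is satisfiable, so are the constraints. Otherwise every assignment violates at least a fixed fraction $\eta_0>0$ of them.

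Group the vertices into $K=\lceil\sqrt{s'}\rceil$ variables of at most $K$ vertices each, and put $\eta=\eta_0/9$. Any $\eta K$ groups contain at most $4\eta s'$ vertices and meet at most a fraction $8\eta<\eta_0$ of the constraints. Apply Proposition 6 and delete the forbidden permits. The optimum is at most $B$ in the satisfiable case and at least $(1+\eta/2)B$ otherwise.

Proposition 2 gives a line instance with $\log n=O(K)$, in which the two cases differ by a factor of at least $(1+\eta/2)B/(B+1)\ge1+\eta/4$. Choose $\varepsilon_0<\eta/4$, and assume $\delta\le1$ without loss of generality. The algorithm would solve 3-SAT in time $2^{s^{1-\delta/2+o(1)}}$, contradicting SH. ∎

### 3.2 A Polynomial-Time Algorithm

The algorithm combines greedy covering with an analysis based on a randomly shifted dissection, as in [2]. The total order allows partial schedules to be superposed, after which each vertex takes its latest available parent.

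**Theorem 5.** *Totally ordered instances with positive costs have a deterministic polynomial-time approximation algorithm with ratio $2^{O(\sqrt{\log n\log\log n})}$.*

*Proof.* Number the vertices $0=r,1,\dots,n-1$ in order, and keep only the arcs $(i,j)$ with $i<j$. Try each unit $u$ of Section 2.2 with $\kappa=1$, replace the costs by $\lceil c_{ij}/u\rceil$, and return the best rescaled result. By the proof of Proposition 4, for one of these units there is a *reference solution* $(T^\circ,d^\circ)$ with integer times at most $n^3$ and cost $z^\circ\le2z^*/u$. We analyse this unit. Fix an integer $\lambda\ge2$, let $h$ be least with $\lambda^{h-1}>n^3$, and put $t=\lceil h\ln n\rceil$.

*Plans.* A *window* $(W,k)$ is an interval of vertices with a level $0\le k\le h$. A *hierarchy* on it splits $W$ into at most $\lambda$ windows of level $k-1$, and continues in this way down to level 0. The windows of the hierarchy are those of level below $k$. It *serves $j$ at level $k'$* if there is an arc $(i,j)$ inside $W$, of cost at most $\lambda^{k'+1}$, whose ends lie in different windows of level $k'$.

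A *plan* for $(W,k)$ is a list of at most $t$ hierarchies, empty when $k=0$. A non-root vertex of $W$ is *open* if none of them serves it. We compute one plan for each window, by increasing level. Its *charge* is
$$C(W,k)=\lambda^k\cdot(\text{number of open vertices})+\text{total charge of its hierarchies},$$
where the charge of a hierarchy is the sum of the charges of its windows.

For $k\ge1$, try each budget $1,2,4,\dots$, until the budget exceeds the charge of every hierarchy. For a given budget, repeat the following $t$ times. Choose a level $k'<k$ and a hierarchy within the budget that serves, at level $k'$, as many unserved vertices as possible. Keep the resulting plan of least charge. For $(V,h)$, keep the least among those with no open vertex.

For fixed $W$ and $k'$, whether $j$ is served depends only on its window of level $k'$. Each choice can therefore be made by dynamic programming over intervals, levels, numbers of parts and numbers of newly served vertices. The total time is polynomial in $n$ and $\lambda$.

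*Bounding the charge.* Choose $\theta$ uniformly from $\{0,\dots,\lambda^{h-1}-1\}$. The *reference windows* of level $k$ are the classes of equal $\lfloor(d^\circ_j+\theta)/\lambda^k\rfloor$. At level $h$ the only class is $V$. Let $o(W)$ count the non-root vertices of $W$ whose reference parent is outside $W$. An arc $(i,j)\in T^\circ$ is separated at level $k<h$ with probability at most $(d^\circ_j-d^\circ_i)/\lambda^k$. We can thus fix $\theta$ so that
$$\sum_{\text{reference }(W,k)}\lambda^ko(W)\le hz^\circ.\tag{6}$$

The reference windows below $(W,k)$ form a hierarchy. It serves every vertex whose reference parent is in $W$, at the highest level separating the two. Take the first budget that admits this hierarchy. Each greedy choice serves at least $1/h$ times as many new vertices as this hierarchy would. The excess of the number of unserved vertices over $o(W)$ therefore shrinks by a factor $1-1/h$ while it is positive. After $t$ choices, at most $o(W)$ vertices are open. Hence
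$$C(W,k)\le\lambda^ko(W)+2t\cdot(\text{charge of the reference hierarchy}).$$
Let $\Sigma_k$ be the total charge of the reference windows of level at most $k$. Then $\Sigma_k$ is at most $(2t+1)\Sigma_{k-1}$ plus the terms of level $k$ in (6). It follows that
$$C(V,h)\le(2t+1)^hhz^\circ.\tag{7}$$

*The schedule.* For each window we define *delays* between its consecutive vertices. Take the sum, over all windows $(W',k')$ of the hierarchies in its plan, of the following contributions: the delays of $(W',k')$, and a delay $\lambda^{k'+1}$ just before $W'$ unless $W'$ begins $W$. A hierarchy on $(W,k)$ has at most $\lambda^{k-k'}$ windows of level $k'$. Using
$$1+t\sum_{k'<k}(t+1)^{k'}=(t+1)^k,\tag{8}$$
induction shows that a window of level $k$ contributes at most $(t+1)^k\lambda^{k+1}$, including the delay before it.

Use the delays of $(V,h)$ as the differences $d_j-d_{j-1}$. Give each $j\ne r$ the largest parent $i$ with $d_j-d_i\ge c_{ij}$. Call a window *used* if it occurs in the recursion from $(V,h)$. If the plan of a used window serves $j$, then $j$ has an available parent in that window, and its chosen parent lies there too. Since $(V,h)$ has no open vertex, we obtain a solution.

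*Bounding the cost.* Let $k_j<h$ be the highest level of a used window in which $j$ is open. It exists because every non-root vertex is open at level 0. By the definition of charges, $\sum_j\lambda^{k_j}\le C(V,h)$.

Every used window of level $k>k_j$ that contains $j$ also contains its parent $i$. We claim that its delays between $i$ and $j$ total at most $(t+1)^k\lambda^{k_j+2}$. Consider one of its hierarchies and a level $k'<k$.

- If $k'>k_j$, only the window containing both $i$ and $j$ contributes. By induction, it contributes at most $(t+1)^{k'}\lambda^{k_j+2}$.
- If $k'\le k_j$, the contributing windows lie in one window of level $k_j+1$. There are at most $\lambda^{k_j+1-k'}$ of them, and each contributes at most $(t+1)^{k'}\lambda^{k'+1}$.

Summing over levels and hierarchies and applying (8) proves the claim.

By (7), the solution costs at most $\lambda^2(t+1)^h(2t+1)^hhz^\circ$. Take $\log\lambda=\lceil\sqrt{\log n\log\log n}\rceil$ for $n\ge4$, and solve smaller instances directly. Then $h=O(\sqrt{\log n/\log\log n})$ and $t=O(\log^2n)$, which gives the stated ratio. ∎

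## 4 Conclusions

For positive costs and $2\le w,\rho\le n^\delta$, the smallest linear models of the PCMCA-WT that keep gap $\rho$ under arc prices have worst-case size $n^{\Theta(w\log n/\log\rho)}$. For fixed width, arbitrarily strong models therefore exist in quasi-polynomial size, while polynomial size does not suffice. Unless FPT = W[1], total orders are the only fixed width for which an effectively subpolynomial ratio can be reached in polynomial time.

These are worst-case results, and we have not tested the checkpoint model on the benchmarks of [7]. The size lower bounds do not cover inequalities tailored to a single objective, although Theorems 1 and 4 conditionally limit what any efficient method can achieve.

Two questions remain open. The first is the optimal dependence of the model size on $\varepsilon$ as the gap $1+\varepsilon$ tends to 1. The second is the best polynomial-time ratio for total orders, which under SH lies between $1+\varepsilon_0$ and $2^{O(\sqrt{\log n\log\log n})}$.
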